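# Sharp limits on linear compression under the one-sided contamination model of neural calcium imaging

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Large Ca²⁺ movies are often downsampled before analysis, but a sum of pixels inherits the contaminants of each. We ask how much information a fixed linear compression can retain under the noise model behind the cell extraction algorithm EXTRACT. Cell images are known, and each pixel's Gaussian noise is independently replaced, with known probability ε, by an outlier of size at least α. We prove a matrix inequality that bounds any m linear measurements by pixel binning with possibly fractional bin sizes, for all cell images at once. For one uniformly bright cell of bounded amplitude, we obtain two exact constants as m grows. Under compression by an integer factor k ≤ −1/log(1−ε), the mean squared error is asymptotically at least 1/[mk(1−ε)ᵏ], and this is attained as α → ∞. If instead α equals EXTRACT's threshold and the outlier law may differ between pixels, no m linear measurements of any number of pixels asymptotically outperform the one-sided Huber estimator applied to m raw pixels.

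## INTRODUCTION

Under Gaussian noise, compressing an imaging frame costs nothing, because one linear measurement per cell is a sufficient statistic. Robust estimation is different. It must limit the influence of individual pixels, and a linear compression mixes those pixels before the estimator sees them.

Inan and colleagues¹,² built EXTRACT on a one-sided version of Huber's loss³. They proved that this loss minimizes the worst-case asymptotic variance among monotone M-estimators when contaminants exceed a threshold κ. That result concerns raw pixels. In practice, they reduced some movies fourfold in space and others fourfold in time, and they propose applying the method to optically superposed imaging planes¹. Could a better linear front end, followed by a better estimator, extract much more from each stored number?

Earlier work addresses neighboring questions. Sketching bounds for M-estimators concern worst-case approximation of the loss, up to constant or logarithmic factors⁴,⁵. Precise efficiencies⁶ and expected projections⁷ are known for particular random sketches in least-squares problems. Whether simple truncation is the best linear sketch has also been studied over the binary field⁸.

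Two results are closest to ours. Berend and Kontorovich⁹ bound the expected mass of the categories missed by a random sample. Apart from the sampling scheme, this is the case of our first bound with a uniform cell and disjoint bins. Andoni and colleagues¹⁰ showed that a sketch hides perturbations of Gaussian coordinates of low leverage, and our second bound builds on their calculation.

Here we bound all fixed linear compressions and all estimators together. The lower bounds hold at finite sizes and for any number of overlapping cells. We show that their constants are attained for a single uniform cell.

## RESULTS

### Robust estimation from a compressed frame

A frame has n pixels,

$$y_i=\langle x_i,\beta\rangle+\sigma_i,\qquad \sigma_i\sim(1-\epsilon)\,\mathcal N(0,1)+\epsilon H_i\quad\text{independently}.$$

The rows $x_i$ of a known matrix X describe p cell images, and $\beta\in[0,1]^p$ holds their activities. The constants $0<\epsilon<1$ and $\alpha\ge0$ are known. Each $H_i$ is an unknown law on $[\alpha,\infty)$. We observe only $Ay$, where A is a fixed $m\times n$ matrix with $m\le n$, which may be designed using X, ε and α.

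We write $R_{\rm com}(A)$ for the minimax mean squared error (MSE) in estimating $c^\top\beta$ when all pixels share a *common* law H, as in Ref. 1. We write $R_{\rm irr}(A)\ge R_{\rm com}(A)$ for the minimax MSE under *irregular* contaminants, whose laws $H_i$ may differ. The *uniform cell* is the case $p=1$, $x_i=1$, $c=1$.

EXTRACT's threshold κ and asymptotic variance V are given by

$$\Phi(\kappa)+\frac{\phi(\kappa)}{\kappa}=\frac1{1-\epsilon},\qquad V=\frac1{(1-\epsilon)\Phi(\kappa)},$$

where φ and Φ are the standard normal density and distribution function.

### Binning with fractional bin sizes bounds every linear compression

A pixel in a bin of size k uses a share $q=1/k$ of one measurement, and its bin is clean with probability $(1-\epsilon)^{1/q}$. Put $\tau=-\log(1-\epsilon)$. Beyond the size $k_*=\max(1,1/\tau)$, it is better to discard pixels than to enlarge bins. This leads to the function

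$$g(q)=\begin{cases}q/(e\tau),&0\le q\le\tau,\\ e^{-\tau/q},&\tau\le q\le1,\end{cases}\quad\text{if }\tau\le1;\qquad g(q)=(1-\epsilon)q\quad\text{if }\tau>1.$$

One might expect overlapping or signed measurements to do better, since they allow contaminants to be cancelled. They do not. For every A there are shares $q_i\in[0,1]$ with $\sum_i q_i\le m$ such that, for all X, c and α,

$$R_{\rm com}(A)\ \ge\ c^\top\Big(\sum_i g(q_i)\,x_ix_i^\top+4\pi^2I\Big)^{-1}c. \tag{1}$$

For the uniform cell this gives

$$R_{\rm com}(A)\ \ge\ \frac1{n\,g(m/n)+4\pi^2} \tag{2}$$

(**Methods**, Propositions 1 and 2). The source's default κ = 1 corresponds to ε ≈ 0.077. At this level, (2) shows that no linear front end can asymptotically improve on $V/m$ by more than $V/(e\tau)\approx5.9$, however many pixels it combines.

### Binning attains the limit when contaminants are bright

Take the uniform cell and $n=km$ with an integer $k\le k_*$. The right side of (2) is then asymptotic to $1/[mk(1-\epsilon)^k]$. Plain binning attains this value when α grows faster than $\sqrt{\log m}$. With a common contaminant law, a large fixed α suffices to come arbitrarily close, provided a small fraction of pixels is kept unbinned (Proposition 3).

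### Irregular contaminants remove the benefit of combining pixels

At fixed α, irregular contaminants can hide a change in β from every pixel that is not measured almost on its own (Proposition 4). For the uniform cell and α = κ,

$$\lim_{m\to\infty}\ m\,\inf_{n,A}R_{\rm irr}(A)=V. \tag{3}$$

The one-sided Huber estimator on m raw pixels attains this limit (Proposition 5). Thus EXTRACT's constant remains optimal even when competitors may use m arbitrary linear measurements of an unlimited number of pixels.

The same argument applies to plain binning with $k\ge2$, even under a common law. At every fixed α, it gives $mR_{\rm com}\to\infty$ for the uniform cell.

## DISCUSSION

### The best compression depends on the contaminants

Bright contaminants reveal which measurements they have spoiled, and for the uniform cell the best design is then simple binning. Contaminants of moderate size leave a bias in binned data. Raw pixels can calibrate this bias if all pixels share one contaminant law. Without a shared law, combining pixels brings no first-order gain.

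These are worst-case statements about one frame with known cell images and independent pixels. They do not assess the empirical results of Ref. 1. They do not cover nonlinear or data-dependent compression. The attainability results also do not extend to contamination that is added to the Gaussian noise, for which the rates can be logarithmic¹¹.

### Outlook

We have not determined the exact constant for a common contaminant law at fixed α, or for non-integer compression ratios. Proposition 1 is a statement about arbitrary subspaces under random coordinate constraints, and it may be useful outside imaging.

## METHODS

### Mathematical variables

We write $|\cdot|$ for the Euclidean or Frobenius norm. The set T of contaminated pixels contains each index independently with probability ε. Let W be the row space of A. For $S\subseteq\{1,\dots,n\}$, let $W_S$ be the subspace of vectors in W that vanish on S, and let $P_S$ be the orthogonal projection onto it. Thus $W_T$ consists of the combinations of measurements that avoid every contaminant.

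The *leverage* of pixel i is $P_{ii}$, where $P=P_\emptyset$. Leverages sum to at most m. The function g is a concave, increasing bijection from $[0,1]$ to $[0,1-\epsilon]$.

### The Expected Projection onto Clean Measurements

**Proposition 1.** *For every subspace $W\subseteq\mathbb R^n$ of dimension at most m, there is $q\in[0,1]^n$ with $\sum_iq_i\le m$ and*

$$\mathbb E P_T\ \preceq\ \operatorname{diag}\big(g(q_1),\dots,g(q_n)\big).$$

The main step is a lower bound on dimension.

**Lemma 1.** *For each S, let $v(S)$ be an $n\times n$ matrix with columns in $W_S$ and rows $v_i(S)$. Put $\eta_i=|\mathbb Ev_i(T)|^2/\mathbb E|v_i(T)|^2$, with $0/0=0$. Then $\eta_i\le1-\epsilon$ and $\sum_i g^{-1}(\eta_i)\le m$.*

We contaminate the pixels gradually. We combine the trace bound for rank¹³ with a count of lost dimensions like that in the area theorem for erasure codes¹⁴. Giving each pixel its own clock makes the combination sharp.

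*Proof:*

Since $v_i(T)=0$ when $i\in T$, the Cauchy–Schwarz inequality gives $\eta_i\le1-\epsilon$.

Multiplying coordinates by constants does not increase $\dim W$. We may therefore assume that $|\mathbb Ev_i(T)|=1$ when $\eta_i>0$, and that the other rows vanish identically. We omit the zero rows from sums over rows. Suppose first that $\tau\le1$.

*Clocks.* Let $\rho_i=\min\{1,\log(1/\eta_i)\}\in[\tau,1]$. The function

$$s_i(t)=1-(1-t)e^{\rho_it},\qquad s_i'(t)=(1-\rho_i+\rho_it)e^{\rho_it},$$

increases from 0 to 1 on $[0,1]$. Let $t_i(s)$ be its inverse. Take independent exponential variables $E_i$ of rate τ, and put $T_s=\{i:E_i\le t_i(s)\}$. This is a Markov chain in which pixel j enters at rate $\lambda_j=\tau t_j'(s)$, and $T_1$ has the law of T.

Let $v(s,S)=\mathbb E[v(T_1)\mid T_s=S]$. Its columns lie in $W_S$. Define

$$M_i=v_i(s,T_s),\qquad a_i(s)=\mathbb E|M_i|^2,\qquad D(s)=\mathbb E\dim W_{T_s}.$$

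Both $a_i$ and D are continuous on $[0,1]$ and continuously differentiable on $(0,1]$. Each $M_i$ is a martingale with $|\mathbb EM_i|=1$, and $a_i(0)=1$, $a_i(1)=1/\eta_i$.

If pixel j enters, $M_i$ jumps by $\Delta_{ij}=v_i(s,T_s\cup\{j\})-M_i$. In particular $\Delta_{ii}=-M_i$. The variance of a jump martingale grows at the rate

$$a_i'=\sum_j\lambda_j\,\mathbb E|\Delta_{ij}|^2\ \ge\ \lambda_ia_i>0.$$

*The remaining dimension.* Put $d_i=\sqrt{\lambda_i}/a_i'$, with $d_i=0$ for the zero rows. Let Π be the orthogonal projection onto $\operatorname{diag}(d)W_{T_s}$. The matrix $N_j$ whose ith row is $d_i\sqrt{\lambda_j}\,\Delta_{ij}$ satisfies $\Pi N_j=N_j$. Its jth row therefore has norm at most $\sqrt{\Pi_{jj}}\,|N_j|$, so

$$2d_j\sqrt{\lambda_j}\,|M_j|\le\Pi_{jj}+|N_j|^2.$$

Sum over j, take expectations and use $\mathbb E|M_j|\ge1$. This gives $2\sum_id_i\sqrt{\lambda_i}\le D+\sum_id_i^2a_i'$, that is,

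$$D\ \ge\ \sum_i\lambda_i/a_i'. \tag{4}$$

*The lost dimension.* If $M_i\ne0$, the entry of pixel i lowers $\dim W_{T_s}$ by one. By Cauchy–Schwarz, $\mathbb P(M_i\neq0)\ge1/a_i$. Hence

$$-D'\ \ge\ \sum_i\lambda_i/a_i. \tag{5}$$

*Integration.* We have $m\ge D(0)=\int_0^1[D-(1-s)D']\,ds$. Insert (4) and (5), and substitute $s=s_i(t)$ in the ith term. We obtain $m\ge\tau\sum_iL_i$, where

$$L_i=\int_0^1e^{\rho t}\Big[\frac{1-\rho+\rho t}{\dot a(t)}+\frac{1-t}{a(t)}\Big]dt,\qquad \rho=\rho_i,\quad a(t)=a_i(s_i(t)).$$

Let $\gamma=e^{-\rho}/\eta_i\ge1$. Apply $1/z\ge2/z_0-z/z_0^2$ to $\dot a$ with $z_0=\gamma\rho e^{\rho t}$, and to a with $z_0=\gamma e^{\rho t}$. The integrand is then at least

$$\frac2{\gamma\rho}-\frac1{\gamma^2\rho^2}\,\frac d{dt}\Big[(1-\rho+\rho t)e^{-\rho t}a(t)\Big].$$

Between 0 and 1, the bracket increases by $\gamma-1+\rho$. This equals γρ, because either γ = 1 or ρ = 1. Thus $L_i\ge1/(\gamma\rho)$. In both cases $g(\tau/(\gamma\rho))=\eta_i$, which proves the lemma for $\tau\le1$.

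*The case τ > 1.* Write $T=T'\cup T''$, where the two sets are independent with inclusion probabilities $1-e^{1-\tau}$ and $1-e^{-1}$. Let $\eta_i(T')$ be the ratio computed conditionally on $T'$. The case τ = 1 gives $\sum_i\eta_i(T')\le e^{-1}\dim W_{T'}$, and Cauchy–Schwarz gives $\eta_i\le\mathbb E\eta_i(T')$.

Choose $\dim W$ coordinates that determine the vectors of W. Then $\dim W_{T'}$ is at most the number of these coordinates outside $T'$, so $\mathbb E\dim W_{T'}\le me^{1-\tau}$. Hence $\sum_i\eta_i\le m(1-\epsilon)$. ∎

*Proof of Proposition 1:*

Let $\Sigma=BB^\top$ be positive semidefinite, where B is square with rows $b_i$. Apply Lemma 1 to $v(S)=P_SB$. Then

$$\operatorname{tr}(\Sigma\,\mathbb EP_T)=\sum_i\big(2\langle\mathbb Ev_i,b_i\rangle-\mathbb E|v_i|^2\big)\le\sum_i\eta_i|b_i|^2=\sum_ig(q_i)\Sigma_{ii},$$

where $q_i=g^{-1}(\eta_i)$ is an admissible choice of shares.

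The function $\sum_ig(q_i)\Sigma_{ii}-\operatorname{tr}(\Sigma\,\mathbb EP_T)$ is continuous, concave in q and linear in Σ. The admissible q and the positive semidefinite Σ of trace one form compact convex sets. By the minimax theorem¹⁵, a single q makes the function non-negative for every Σ. ∎

### From Clean Measurements to Estimation Error

We use the following form of the van Trees inequality¹⁶.

**Lemma 2.** *Consider a family of laws indexed by $|\theta|\le\theta_0$. Suppose that, for every bounded statistic Λ, the mean $\mathbb E_\theta\Lambda$ is continuously differentiable and $(\partial_\theta\mathbb E_\theta\Lambda)^2\le\mathcal I\operatorname{Var}_\theta\Lambda$. Then the minimax MSE for θ is at least $1/(\mathcal I+\pi^2/\theta_0^2)$.*

*Proof:*

Clip the estimator to $[-\theta_0,\theta_0]$ and let $e(\theta)$ be its mean. The density $\varpi=\cos^2(\pi\theta/2\theta_0)/\theta_0$ satisfies $\int\varpi'^2/\varpi=\pi^2/\theta_0^2$. Integration by parts and Cauchy–Schwarz give

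$$1=\int\varpi e'+\int\varpi'\,(e-\theta)\le\Big[(\mathcal I+\pi^2/\theta_0^2)\int\varpi\,\mathrm{MSE}\Big]^{1/2}.\qquad∎$$

We apply the lemma on lines $\beta=\beta_0+\theta u$, where $\beta_0$ is the center of the cube, $|u|=1$ and $\theta_0\le1/2$. After subtracting $X\beta_0$, the signal is θξ with $\xi=Xu$. If the lemma holds on each line with $\mathcal I=u^\top Mu$, maximizing over u bounds the MSE for $c^\top\beta$ below by $c^\top(M+\pi^2\theta_0^{-2}I)^{-1}c$.

**Proposition 2.** *The shares in Proposition 1 satisfy* (1) *for all X, c and α. For the uniform cell,* (2) *holds.*

*Proof:*

Let H be the law of $\alpha+L\Gamma$, where Γ is gamma distributed with shape 4. Its density is continuously differentiable, with Fisher information $1/(2L^2)$ for location.

The orthogonal complement of $W_T$ is $\ker A+\mathbb R^T$. Hence there is a vector $h_T$, supported on T, with $A\xi=A(P_T\xi+h_T)$. It follows that $Ay=Ay'$, where

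$$y'=\theta(P_T\xi+h_T)+\sigma.$$

Given T, the shift $P_T\xi$ affects only Gaussian pixels, and $h_T$ affects only contaminated ones. The pair $(T,y')$ therefore has Fisher information $\xi^\top(\mathbb EP_T)\xi+\mathbb E|h_T|^2/(2L^2)$.

Apply Lemma 2 with $\theta_0=1/2$, let $L\to\infty$, and use Proposition 1. This proves (1). Since g is concave and increasing, $\sum_ig(q_i)\le ng(m/n)$, which gives (2). ∎

### Attaining the Bound by Binning

**Proposition 3.** *Consider the uniform cell with $n=km$, where ε and the integer $1\le k\le k_*$ are fixed.*

*(a) If $\alpha/\sqrt{\log m}\to\infty$, summing disjoint bins of k pixels gives $mR_{\rm irr}\to1/[k(1-\epsilon)^k]$, and likewise for $R_{\rm com}$.*

*(b)* $\displaystyle\lim_{\alpha\to\infty}\limsup_{m\to\infty}\,m\inf_AR_{\rm com}(A)=1/[k(1-\epsilon)^k].$

*Proof:*

The lower bounds follow from (2). All estimates below are clipped to $[0,1]$, so events of probability $o(1/m)$ are negligible.

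For one bin, let z be its sum and G the sum of the noises in its clean pixels. Let $K_0$ indicate that the bin is clean, and put $K=\mathbb 1(z<\alpha/2)$. A clean bin has $z=k\beta+G$. A contaminated bin has $z\ge\alpha+G$, because one-sided contaminants cannot cancel. Therefore

$$K\ne K_0\quad\Longrightarrow\quad|G|\ge\alpha/2-k\ \text{ and }\ |z|\le k+|G|. \tag{6}$$

Given T, G is a centered Gaussian of variance at most k.

(a) Average $z/k$ over the bins with $K=1$. By (6), these are exactly the clean bins with probability $1-o(1/m)$. The average over N clean bins has variance $1/(kN)$, and N is binomial with mean $m(1-\epsilon)^k$. The claim follows.

(b) We use a two-level control variate, as in multilevel Monte Carlo¹⁷. Fix $\delta\in(0,1)$. Record every pixel in $m_2=\lfloor\delta m/k\rfloor$ bins, and record the sums of $m_1=m-km_2$ other bins.

In a fully recorded bin, let $K'$ indicate that all pixels are below α/2. Such a bin is clean. Hence

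$$\mathbb E[K'z]=k\mu(\beta)\,\mathbb EK',\qquad\mu(\beta)=\mathbb E[Y\mid Y<\alpha/2],\quad Y\sim\mathcal N(\beta,1).$$

Define $(\hat N,\hat D)$ as the mean of $(Kz,K)$ over the summed bins, plus the mean of $((K'-K)z,\,K'-K)$ over the fully recorded bins. Because the contaminant law is common, this is unbiased for $(\mathbb E[K'z],\mathbb EK')$. Choose $\hat\beta\in[0,1]$ so that $\mu(\hat\beta)$ is closest to $\hat N/(k\hat D)$.

By Hoeffding's inequality, $\hat D\ge(1-\delta)\mathbb EK'$ except with exponentially small probability. Also, $\hat N-k\mu(\beta)\hat D$ has mean zero. The MSE is therefore at most

$$\frac{\mathbb E[K(z-k\mu)^2]/m_1+\mathbb E[(K'-K)^2(z-k\mu)^2]/m_2}{\big((1-\delta)\,k\,\mathbb EK'\,\min_{[0,1]}\mu'\big)^2}+o(1/m).$$

As $\alpha\to\infty$, (6) and Gaussian tail bounds give $\mathbb E[(|K-K_0|+|K'-K_0|)(1+z^2)]\to0$, uniformly in β and H. Moreover, $\mu(\beta)\to\beta$ and $\mu'\to1$ uniformly. The two expectations in the numerator thus tend to $k(1-\epsilon)^k$ and 0, and $\mathbb EK'\to(1-\epsilon)^k$. Letting $\delta\to0$ completes the proof. ∎

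### A Lower Bound for Irregular Contaminants

For a standard normal variable Z, define

$$\kappa_\alpha=\frac{(1-\epsilon)\phi(\alpha)}{1-(1-\epsilon)\Phi(\alpha)},\qquad\psi_\alpha(z)=\begin{cases}z,&z<\alpha,\\\kappa_\alpha,&z\ge\alpha,\end{cases}\qquad I_\alpha=(1-\epsilon)\mathbb E\psi_\alpha(Z)^2+\epsilon\kappa_\alpha^2.$$

Direct integration gives

$$(1-\epsilon)\mathbb E\psi_\alpha(Z)+\epsilon\kappa_\alpha=0,\qquad(1-\epsilon)\mathbb E[Z\psi_\alpha(Z)]=I_\alpha. \tag{7}$$

The second identity and Cauchy–Schwarz give $I_\alpha\le1-\epsilon$. At α = κ we have $\kappa_\alpha=\kappa$, so $\psi_\alpha$ is the one-sided Huber function and $I_\kappa=1/V$.

**Proposition 4.** *Fix ε, α and $\delta\in(0,1/2]$. There is a constant C, depending only on these, such that for all n, m, p, A, c and all X with $|x_i|\le1$,*

$$R_{\rm irr}(A)\ge c^\top\Big(I_\alpha\sum_{i\in J}x_ix_i^\top+(8\sqrt\delta\,m+C)I\Big)^{-1}c,\qquad J=\{i:P_{ii}>1-\delta\}.$$

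*For the uniform cell with $J=\emptyset$, the bound also holds for $R_{\rm com}(A)$.*

Let $h_l$ be the orthonormal Hermite polynomials in $L^2(\phi)$. Write $G_l$ for the coefficients of a function G, and $\|G\|$ for its norm. Let $\mathcal C$ be the space of continuous functions with compact support in $(\alpha,\infty)$.

**Lemma 3.** *For every $\lambda\in(0,1)$ and $\delta>0$, there is $\omega\in\mathcal C$ such that $G(z)=z+\omega(z)$ satisfies*

$$G_0=G_1=0,\qquad\sum_{l\ge2}\lambda^{l/2-1}G_l^2<\delta. \tag{8}$$

*Proof:*

We claim that the map $\omega\mapsto(\lambda^{l/4}\omega_l)_{l\ge0}$ has dense range in $\ell^2$. Suppose $(e_l)$ is orthogonal to the range. Then $\Xi=\sum_l\lambda^{l/4}e_lh_l$ vanishes almost everywhere on $(\alpha,\infty)$. By Mehler's formula,

$$\Xi(z)=\mathbb E\,F\big(\lambda^{1/4}z+(1-\lambda^{1/2})^{1/2}Z\big),\qquad F=\sum_le_lh_l\in L^2(\phi).$$

This function is real analytic. Hence Ξ = 0 and every $e_l=0$, which proves the claim.

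We can therefore make $\sum_{l\ge0}\lambda^{l/2}G_l^2$ arbitrarily small. Density also shows that $\omega\mapsto(\omega_0,\omega_1)$ is onto $\mathbb R^2$. Fix preimages of the two unit vectors, and subtract $G_0$ and $G_1$ times these from ω. This correction is arbitrarily small and yields (8). ∎

*Proof of Proposition 4:*

*The contaminants.* For pixels outside J, take ω from Lemma 3 with $\lambda=1-\delta/2$, and put $B=\|G\|^2+1$. For pixels in J, take $\omega\in\mathcal C$ such that $G=z+\omega$ is close to $\psi_\alpha$ in $L^2(\phi)$.

For both types, put $w=(1-\epsilon)\omega\phi$ and $b=-\int w$. Outside J we have $b=0$. In J, (7) shows that b is close to $\epsilon\kappa_\alpha$, so we can arrange that $(1-\epsilon)\|G\|^2+b^2/\epsilon<I_\alpha+\delta$.

Let r be the uniform density on a compact interval in $(\alpha,\infty)$ that contains the supports of both functions ω. At parameter θ, give pixel i the density $f_t$ with $t=\theta\xi_i$, where

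$$f_t(y)=(1-\epsilon)\phi(y-t)+(\epsilon-\varrho+tb)\,\phi(y-\mu)+\big[\varrho\,r(y)+t\,w(y)\big].$$

Here μ will be large and ϱ small. Note that $|\xi_i|\le1$. Differentiation gives

$$\partial_tf_t(y)=(1-\epsilon)G^t(y-t)\phi(y-t)+b\,\phi(y-\mu),\qquad G^t(z)=z+\omega(z+t)\frac{\phi(z+t)}{\phi(z)}.$$

As $t\to0$, $G^t\to G$ in $L^2(\phi)$. Outside J, we have $G^t_0=G^t_1=0$ for every t, because $\int\omega\phi=0$ and $\int y\,\omega\phi=-1$.

Choose a small $\varrho<\min\{\epsilon/2,\ \delta^2/(4B)\}$, and then $\theta_0\le1/2$, so that the following hold for $|t|\le\theta_0$:

- The third term of $f_t$ is non-negative, has mass at most 2ϱ, and is supported in $[\alpha+t,\infty)$.
- Outside J, the function $G^t$ satisfies (8) and $\|G^t\|^2\le B$.
- In J, $(1-\epsilon)\|G^t\|^2+b^2/(\epsilon-\varrho+tb)\le I_\alpha+\delta$.

These choices depend only on ε, α and δ.

The family belongs to our model once the second Gaussian is conditioned to exceed α + 1. This conditioning changes the law of y by at most $n\Phi(\alpha+1-\mu)$ in total variation. The bounds below do not depend on μ, and clipped estimators have bounded loss. Letting $\mu\to\infty$, we may therefore work with $f_t$ itself.

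*A representation of the derivative.* Label each pixel 1, 2 or 3 according to the term of $f_t$ from which it is drawn. Pixels with labels 1 and 2 equal $t+Z_i$ and $\mu+Z_i$, respectively, with independent standard normal $Z_i$. According to its label, assign pixel i the value

$$\zeta_i=G^t(Z_i),\qquad \zeta_i=\frac b{\epsilon-\varrho+tb},\qquad\text{or}\qquad \zeta_i=0.$$

The $\zeta_i$ are independent and centered. For bounded $\Lambda=\Lambda(Ay)$, the formula for $\partial_tf_t$ gives

$$\partial_\theta\mathbb E\Lambda=\mathbb E[\Lambda(S_1+S_2)],\qquad S_1=\sum_{i\in J}\xi_i\zeta_i,\quad S_2=\sum_{i\notin J}\xi_i\zeta_i.$$

By independence, $\mathbb ES_1^2\le(I_\alpha+\delta)\sum_{i\in J}\xi_i^2$.

*Pixels of low leverage.* Let U be the set of pixels with label 1 or 2. Let Q be the orthogonal projection in $\mathbb R^U$ onto the restriction of W to U. The data $Ay$ are determined by the labels, the values of the pixels with label 3, and $QZ_U$. Call this information $\mathcal G$.

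Fix the labels. Put $Z'=QZ_U+(I-Q)\tilde Z$, where $\tilde Z$ is an independent copy of $Z_U$. Then $Z_U$ and $Z'$ are independent and identically distributed given $QZ_U$, and $\mathbb E[h_l(Z_i)h_{l'}(Z'_j)]=\mathbb 1(l=l')\,Q_{ij}^l$.

Let $a_{il}=\xi_iG_l^{\theta\xi_i}$ for pixels outside J with label 1, and $a_{il}=0$ otherwise. The conditional second moment of $\mathbb E[S_2\mid\mathcal G]$ is

$$\sum_{l\ge2}\sum_{i,j}a_{il}a_{jl}Q_{ij}^l\ \le\ \sum_{l\ge2}\sum_ia_{il}^2\sum_j|Q_{ij}|^l\ \le\ \sum_i\sum_{l\ge2}a_{il}^2Q_{ii}^{l/2}.$$

The last step uses $\sum_jQ_{ij}^2=Q_{ii}$.

By (8), pixels with $Q_{ii}\le\lambda$ contribute at most $\delta\operatorname{tr}Q\le\delta m$. Every other contributing pixel adds at most B and has $Q_{ii}-P_{ii}>\delta/2$.

Such pixels are rare. Since $P_{ii}=\max\{v_i^2:v\in W,\ |v|\le1\}$, restriction to U gives $Q_{ii}\ge P_{ii}$. Since $\operatorname{tr}Q\le\operatorname{tr}P$,

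$$\mathbb E\sum_{i\in U}(Q_{ii}-P_{ii})\le\mathbb E\sum_{i\notin U}P_{ii}\le2\varrho m.$$

Their expected contribution is therefore at most $4B\varrho m/\delta\le\delta m$. Altogether, $\mathbb E\big[\mathbb E[S_2\mid\mathcal G]^2\big]\le2\delta m$.

*Conclusion.* By Cauchy–Schwarz, Lemma 2 applies with

$$\mathcal I=\Big(\big[(I_\alpha+\delta)\textstyle\sum_{i\in J}\xi_i^2\big]^{1/2}+(2\delta m)^{1/2}\Big)^2\le I_\alpha\sum_{i\in J}\xi_i^2+8\sqrt\delta\,m.$$

Here we used $|J|\le2m$, $I_\alpha\le1$ and $\delta\le1/2$. This proves the bound with $C=\pi^2/\theta_0^2$. For the uniform cell with $J=\emptyset$, all pixels have the same density, so the contaminant law is common. ∎

### Optimality of the One-sided Huber Estimator on Raw Pixels

**Proposition 5.** *Consider the uniform cell with fixed ε and α.*

*(a) If $0\le\alpha\le\kappa$, then $m\inf_{n,A}R_{\rm irr}(A)\to1/I_\alpha$. The limit is attained by the M-estimator with function $\psi_\alpha$ on m raw pixels. In particular,* (3) *holds.*

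*(b) For any $\alpha\ge0$, if all leverages stay below a constant less than one, then $mR_{\rm com}(A)\to\infty$. This includes plain binning with $k\ge2$.*

*Proof:*

For (b), the set J is empty for all small δ. Proposition 4 gives $\liminf mR_{\rm com}\ge1/(8\sqrt\delta)$, and we let $\delta\to0$. The lower bound in (a) follows in the same way from $|J|\le m/(1-\delta)$.

For the upper bound, note that $\alpha\le\kappa$ implies $\kappa_\alpha\ge\alpha$, so $\psi_\alpha$ is nondecreasing. Take $n=m$ and $A=I$, and define

$$\hat\beta=\sup\Big\{b\in[0,1]:\sum_i\psi_\alpha(y_i-b)\ge0\Big\},\qquad\Psi(t)=\sum_{i\notin T}\psi_\alpha(\sigma_i-t)+|T|\kappa_\alpha,$$

with $\sup\emptyset=0$. For $t>0$, the event $\hat\beta>\beta+t$ implies $\Psi(t)\ge0$, and the event $\hat\beta<\beta-t$ implies $\Psi(-t)<0$.

The law of Ψ involves neither β nor the $H_i$. It is a sum of m independent, identically distributed terms whose mean $\nu(t)$ has a continuous negative derivative. By (7), $\nu(0)=0$ and $\nu'(0)=-I_\alpha$. The variance of each term tends to $I_\alpha$ as $t\to0$, and its fourth moment is bounded for $|t|\le1$. The central limit theorem gives

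$$\limsup_m\ \sup_{\beta,(H_i)}\mathbb P\big(\sqrt m\,|\hat\beta-\beta|>z\big)\le2\Phi\big(-z\sqrt{I_\alpha}\big).$$

Markov's inequality for the fourth moment bounds the same probability by a constant times $z^{-4}$ for $z\le\sqrt m$, and the probability vanishes for larger z. Dominated convergence now gives $\limsup_m m\,\mathrm{MSE}\le1/I_\alpha$, uniformly in β and the $H_i$. ∎
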